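\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Valence independent formulas for the equilibrium measure\\ with any number of cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Waters expressed the equilibrium measure of a noncritical one-cut polynomial potential through the endpoints of its support and their derivatives with respect to the mass. We prove a formula of this kind for every confining real analytic potential, with any number of cuts, and including all critical cases. The formula is a first order recursion, which we solve in closed form in the noncritical case. It is local: it holds at any edge near which a continuous confining potential is analytic, and, as an asymptotic expansion, at any square root edge near which the potential is smooth. For noncritical polynomial potentials of degree $d$ with $q$ cuts we give a second formula, using derivatives of order at most $\lfloor d/2q\rfloor$, and for even $d$ we show that this order is the least possible. We also evaluate the coefficients left implicit by Waters, and obtain a valence independent formula for the genus one term of the regular multi-cut partition function.
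\end{abstract}

\section{Introduction and statement of results}

\subsection{Background on equilibrium measures}

We consider potentials $V=U/x$, where $x>0$ and $U:\R\to\R$ is continuous with $U(\lambda)/\log|\lambda|\to\infty$ as $|\lambda|\to\infty$. These assumptions are in force throughout. Let $\mu_x$ minimize
\[
\iint \log\frac{1}{|s-t|}\,d\mu(s)\,d\mu(t)+\int U\,d\mu
\]
among positive measures of mass $x$, and let $S_x$ be its support. Then $\mu_x/x$ is the equilibrium measure of $V$, and we write $\psi$ for its density. Among compactly supported measures of mass $x$ and finite energy, $\mu_x$ is characterized \cite{ST} by the existence of a constant $\ell_x$ with
\begin{equation}\label{var}
w_x(\lambda):=U(\lambda)-2\int\log|\lambda-t|\,d\mu_x(t)-\ell_x\ \ge 0\quad\text{on }\R,\qquad w_x=0\quad\text{on }S_x .
\end{equation}
In map enumeration $U=\frac12\lambda^2+\sum_{j\le d}t_j\lambda^j$ with $t$ small. If this polynomial is not confining, for instance if $d$ is odd, we alter it far from the origin.

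Suppose that $U$ is real analytic near the convex hull of $S_x$. Then \cite{DKM} the support is a finite union of cuts $[\alpha_1,\alpha_2],\dots,[\alpha_{2q-1},\alpha_{2q}]$, listed from left to right, and
\begin{equation}\label{hdef}
\psi(\lambda)=\frac{h(\lambda)R_+(\lambda)}{2\pi i\,x}\quad\text{on }S_x,\qquad
\sigma(\lambda)=\prod_{j=1}^{2q}(\lambda-\alpha_j),\qquad R=\sqrt{\sigma}.
\end{equation}
Here $h$ is real analytic, $R$ is analytic off $S_x$ with $R\sim\lambda^q$ at infinity, and $R_+$ is its boundary value from above. We call the pair $(U,x)$ \emph{noncritical} if $h$ has no zero on $S_x$, and \emph{regular} if in addition $w_x>0$ off $S_x$. When $q=1$ one writes the endpoints as $\alpha_\pm=u\pm2\sqrt z$.

The \emph{Robin measure} of a compact set is the probability measure on it of least logarithmic energy. For a union of $q$ cuts its Cauchy transform is $Q/R$ and its density is $|Q|/(\pi|R|)$. Here $Q$ is the monic polynomial of degree $q-1$ for which $Q/R$ has integral zero over each of the $q-1$ gaps between the cuts. Thus $Q$ depends only on the endpoints.

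Let $\hat\omega_s$ be the Robin measure of $S_s$. We rely on the theorem of Buyarov and Rakhmanov \cite{BR}: for continuous $U$ as above, the sets $S_s$ increase with $s$, and
\begin{equation}\label{BR}
\mu_x=\int_0^x\hat\omega_s\,ds .
\end{equation}
The Green functions $\hat g_s$ of $\C\setminus S_s$ with pole at infinity decrease as $s$ increases. Hence the limits
\[
g_x=\lim_{s\uparrow x}\hat g_s,\qquad \omega_x=\lim_{s\uparrow x}\hat\omega_s
\]
exist, pointwise and weakly respectively. They too depend only on the supports.

\subsection{Background on valence independent formulas}

In the one-cut case the logarithm of the matrix partition function has an expansion whose coefficients $e_g$ count maps of genus $g$, with $t_j$ marking vertices of valence $j$ \cite{BIZ,EM}. For $g\geq1$, loop equations give $e_g$ in terms of the endpoints and finitely many Taylor coefficients of $h$ there \cite{ACKM}. A formula is \emph{valence independent} if the potential enters it only through the support and derivatives with respect to $x$. Such a formula is local in $x$, whereas (\ref{BR}) uses the supports for all smaller masses.

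Waters \cite{W14} proved that, for noncritical one-cut polynomial potentials,
\begin{equation}\label{Waters}
h(\lambda)=\sum_{k=0}^{d-2}(\lambda-\alpha_+)^k\sum_{m=1}^{k+1}\sqrt z^{\,m-k-2}\left(c^{(\phi)}_{k,m}\sqrt z\,\phi_m+c^{(\psi)}_{k,m}\psi_m\right).
\end{equation}
Here $\phi_m,\psi_m$ are recursively defined rational functions of $z$ and the first $m$ derivatives of $u$ and $z$, so (\ref{Waters}) contains derivatives up to order $d-1$. The constants $c_{k,m}$ are defined implicitly. Waters tabulated the first few, noted that the diagonal entries seem to equal $2^k/(2k+1)!!$, and found an explicit formula for $h$ when the potential is even.

Valence independent formulas for higher $e_g$ were developed by Waters \cite{W15} and by Ercolani and Waters \cite{EW}. Bouttier, Guitter and Miermont \cite[Appendix C]{BGM} also relate the Taylor coefficients of $h$ to $u$, $z$ and their derivatives. These works all concern one cut.

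For several cuts, the motion of the support has been studied by Kuijlaars and McLaughlin \cite{KM}, Bleher and Eynard \cite{BE}, \'Alvarez, Mart\'inez Alonso and Medina \cite{AMM}, and Mart\'inez-Finkelshtein, Orive and Rakhmanov \cite{MOR}. In particular, the formula for the velocity of an endpoint in the regular case is known; it is the case $k=0$ of (\ref{rec}) below. Critical endpoints of globally analytic or polynomial potentials are analyzed in \cite{KM,MOR}. We follow \cite{MOR} in combining (\ref{BR}) with a quadratic equation for the Cauchy transform.

\subsection{Results}

A point $\alpha$ is an \emph{edge} of $S_x$ if $S_x$ coincides near $\alpha$ with $(-\infty,\alpha]$ or with $[\alpha,\infty)$. Given an edge $\alpha(x)$ that is strictly monotone in $x$, we set
\[
DF(x)=\lim_{s\uparrow x}\frac{F(x)-F(s)}{\alpha(x)-\alpha(s)} .
\]
All $x$ derivatives are taken from the left, and are also denoted by dots. Thus $D=\dot\alpha^{-1}\partial_x$ whenever $\dot\alpha$ is finite and nonzero.

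\begin{theorem}\label{T1}
Let $\alpha_0$ be an edge of $S_{x_0}$. Assume that either
\begin{itemize}
\item[(A)] $U$ is real analytic near $\alpha_0$, or
\item[(S)] $U$ is $C^\infty$ near $\alpha_0$, and for $x=x_0$ we have $\psi(\lambda)\ge c|\lambda-\alpha_0|^{1/2}$ on $S_{x_0}$ near $\alpha_0$, with $c>0$.
\end{itemize}
Then there are $x_1<x_0$ and an open interval $I\ni\alpha_0$ such that, for $x_1<x\le x_0$, the only boundary point of $S_x$ in $I$ is an edge $\alpha=\alpha(x)$, which is strictly monotone and left continuous in $x$. On $S_x$ near $\alpha$ there are expansions
\begin{equation}\label{exp}
\psi(\lambda)=\frac{|\lambda-\alpha|^{1/2}}{2\pi x}\sum_{k\ge0}M_k(\lambda-\alpha)^k,\qquad
\frac{d\omega_x}{d\lambda}=\frac{1}{\pi|\lambda-\alpha|^{1/2}}\sum_{k\ge0}G_k(\lambda-\alpha)^k,
\end{equation}
convergent in case (A) and asymptotic in case (S). The derivatives $Dx$ and $DM_k$ exist, and
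\begin{equation}\label{rec}
M_{-1}=0,\qquad M_k=\frac{2}{2k+1}\Big(DM_{k-1}+2G_k\,|Dx|\Big),\quad k\ge0 .
\end{equation}
\end{theorem}

Since $D$ and $G_k$ are defined by the supports alone, (\ref{rec}) is valence independent. Away from $\alpha_0$ the potential need only be continuous. The support may have infinitely many components, and other cuts may merge or appear at $x_0$. In case (A) the density may vanish to higher order at $\alpha_0$.

For a support with $q$ cuts, define near $\alpha_j$ the real analytic function
\[
R_j(\lambda)=\sgn Q(\alpha_j)\prod_{i\ne j}|\lambda-\alpha_i|^{1/2}.
\]

\begin{theorem}\label{T2}
Let $U$ be real analytic near the convex hull of $S_x$, and let $\alpha_j$ be any endpoint. Then near $\alpha_j$ the coefficients in Theorem \ref{T1} satisfy
\begin{equation}\label{global}
\sum_{k\ge0}G_k(\lambda-\alpha_j)^k=\frac{Q(\lambda)}{R_j(\lambda)},\qquad
h(\lambda)=\frac1{R_j(\lambda)}\sum_{k\ge0}M_k(\lambda-\alpha_j)^k .
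\end{equation}
The resulting Taylor series of $h$ converges everywhere if $U$ is entire. In all cases it is Mittag-Leffler summable to $h$ on the whole of $S_x$. If $(U,x)$ is noncritical, then the endpoints are $C^\infty$ functions on some interval $(x_1,x]$, with $(-1)^j\dot\alpha_j>0$, and
\begin{equation}\label{closed}
M_k=\sum_{l=0}^k\frac{2^{k-l+2}\,(2l-1)!!}{(2k+1)!!}\left(\frac1{\dot\alpha_j}\partial_x\right)^{k-l}\frac{G_l}{|\dot\alpha_j|}.
\end{equation}
\end{theorem}

For polynomial potentials it is more economical to use all the endpoints at once. Call a real polynomial $p$ \emph{$m$-balanced} if $pR^{2m-1}$ has integral zero over every gap. Let $\Pi_m[F]$ be the unique $m$-balanced polynomial of degree at most $3q-2$ that agrees with $F$ at the endpoints (see Lemma \ref{Lbal}). For $q=1$ this is linear interpolation. Define polynomials in $\lambda$ by
\begin{equation}\label{Prec}
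K_1=2Q,\qquad P_m=\Pi_m\!\left[\frac{-K_m}{(m-\frac12)\dot\sigma}\right],\qquad
K_{m+1}=\dot P_m+\frac{K_m+(m-\frac12)\dot\sigma P_m}{\sigma}.
\end{equation}
This recursion does not involve $d$, and $P_m$ contains derivatives of the endpoints of order at most $m$.

\begin{theorem}\label{T3}
Let $(U,x)$ be noncritical with $q$ cuts, and let $U$ agree with a polynomial of degree $d$ near the convex hull of $S_x$. Then $P_m=0$ for $m>d/2q$, and
\begin{equation}\label{poly}
h(\lambda)=\sum_{m=1}^{\lfloor d/2q\rfloor}P_m(\lambda)\,\sigma(\lambda)^{m-1}.
\end{equation}
\end{theorem}

By the \emph{$r$-jet} of a noncritical pair we mean the array $(\partial_x^i\alpha_j)$ with $0\le i\le r$ and $1\le j\le 2q$.

\begin{theorem}\label{T4}
(a) Let $r\geq1$. Every real array with $\alpha_1<\dots<\alpha_{2q}$ and $(-1)^j\dot\alpha_j>0$ is the $r$-jet of a regular pair with $U$ a polynomial.

(b) Let $d\ge2q$ be even and $r\ge0$. Among regular $q$-cut pairs with $U$ a polynomial of degree $d$, the $r$-jet determines $h$ if and only if $r\ge\lfloor d/2q\rfloor$. The $r$-jet together with the value of $x$ determines $h$ if and only if $r\ge\lceil d/2q\rceil-1$.
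\end{theorem}

By (a), the right side of (\ref{closed}) is the only function of a finite jet that gives $M_k$ for all regular $q$-cut polynomial potentials. So the hyperelliptic integrals that enter through $Q$ when $q\geq2$ cannot be avoided. By (b), for even $d$ no formula in the endpoints and their derivatives has lower order than (\ref{poly}).

We give two applications. In section 5 we show that, for a regular $q$-cut pair with $U$ real analytic on $\R$, the genus one term of the partition function is
\begin{equation}\label{e1}
e_1=\frac1{24}\log\Bigg(\prod_{j=1}^{2q}\left|\frac{4x\,\dot\alpha_j}{Q(\alpha_j)}\right|\ \prod_{i<j}(\alpha_j-\alpha_i)^{1+3(-1)^{i+j}}\Bigg).
\end{equation}
In section 6 we evaluate the constants in (\ref{Waters}). With $n=k-m+1$ and $(a)_i$ the rising factorial,
\begin{equation}\label{cs}
c^{(\psi)}_{k,m}=\frac{(-1)^n}{2\cdot4^n}\sum_{i=0}^n\frac{(\frac12)_{n-i}\,(\frac12)_i^2}{(n-i)!\;i!\;(\frac12)_{m+i}},\qquad
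c^{(\phi)}_{k,m}=c^{(\psi)}_{k,m}+\frac12c^{(\psi)}_{k-1,m}-\frac m2c^{(\psi)}_{k,m+1},
\end{equation}
where empty sums are zero. For $m=k+1$ both equal $2^k/(2k+1)!!$, as Waters expected.

\subsection{Examples}

If $d<4q$, then (\ref{poly}) has a single term. Thus $h$ is the $1$-balanced polynomial of degree at most $3q-2$ with
\[
h(\alpha_j)=\frac{4Q(\alpha_j)}{\dot\alpha_j\,\sigma'(\alpha_j)},\qquad 1\le j\le 2q .
\]
This covers noncritical quartic and sextic potentials with two cuts.

For one cut, $\sigma=(\lambda-u)^2-4z$. Put $\Delta=z_x^2-zu_x^2$. If $d\le4$, then $P_2$ is the constant $K_2(u)/(6z_x)$, and
\[
h(\lambda)=\frac{2z_x-u_x(\lambda-u)}{2\Delta}+\frac{(\lambda-u)^2-4z}{6z_x}\left(\partial_x\frac{z_x}{\Delta}+\frac{u_x^2}{\Delta}\right).
\]
For $d=4$, formula (\ref{Waters}) contains third derivatives.

For a critical example take $U'=\lambda^5-10\lambda^3+30\lambda$ and $x_0=10$, so that $h=(\lambda^2-4)^2$. For $x$ slightly smaller the right edge is $2\sqrt z$, where $x=10+10(z-1)^3$. At $x_0$ the derivative $z_x$ is infinite, but $Dx=D^2x=0$, $D^3x=60$ and $G_0=\frac12$. Formula (\ref{rec}) gives $M_0=M_1=0$ and $M_2=\frac{16}{15}G_0D^3x=32$, in agreement with $2\pi x\psi=(4-\lambda^2)^{5/2}$.

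\section{Formula at an edge, general potential}

This section contains the proofs of Theorems \ref{T1} and \ref{T2}. The reflection $\lambda\mapsto-\lambda$ multiplies $M_k$ and $G_k$ by $(-1)^k$ and $D$ by $-1$. It preserves (\ref{rec}), so we may assume that the support lies to the left of the edge. Put
\[
W_x(\lambda)=\int\frac{d\mu_x(t)}{\lambda-t},\qquad \Omega_x(\lambda)=\int\frac{d\omega_x(t)}{\lambda-t}=2\partial_\lambda g_x,\qquad y_x=U'-2W_x ,
\]
where $\partial_\lambda$ is the complex (Wirtinger) derivative.

The calculation behind (\ref{rec}) is short. By (\ref{BR}) we have $\partial_xy_x=-2\Omega_x$, which formally reads
\[
\partial_x\sum_kM_k(\lambda-\alpha)^{k+1/2}=-2\sum_kG_k(\lambda-\alpha)^{k-1/2},
\]
and (\ref{rec}) results from comparing coefficients. To turn this into a proof we must show that the edge does not break into several cuts as $x$ decreases, and that the derivatives exist. Sections 2.1 and 2.2 describe $\mu_x$ and $\omega_x$ near an edge. Section 2.3 treats case (S), sections 2.4 and 2.5 treat case (A), and section 2.6 proves Theorem \ref{T2}.

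\subsection{The square of the density}

The following is a local form of a standard identity \cite{DKM,MOR}.

\begin{lemma}\label{Lf}
Let $U$ be $C^\infty$ near the closure of a bounded open interval $I$. There are real functions $f_x\in C^\infty(I)$ such that $\mu_x$ has density $\frac1{2\pi}\sqrt{\max(-f_x,0)}$ on $I$. The map $x\mapsto f_x\in C^\infty(I)$ is continuous and left differentiable. If $U$ is analytic near the closure of the disc $B$ with diameter $I$, then $f_x$ is analytic in $B$, and $f_x=y_x^2$ on $B\setminus S_x$.
\end{lemma}

\begin{proof}
Let $\varphi$ be smooth, with compact support in the region where $U$ is smooth. Pushing $\mu_x$ forward by $t\mapsto t+\epsilon\varphi(t)$ and differentiating the energy at $\epsilon=0$ gives
\[
\iint\frac{\varphi(s)-\varphi(t)}{s-t}\,d\mu_x(s)\,d\mu_x(t)=\int U'\varphi\,d\mu_x .
\]
By linearity this holds for complex $\varphi$. Take $\varphi(t)=\chi(t)/(\lambda-t)$, where $\lambda\notin\R$ and $\chi$ is a cutoff equal to $1$ near $\bar I$. The difference quotient of $1/(\lambda-t)$ is $1/((\lambda-s)(\lambda-t))$, so
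\[
W_x(\lambda)^2=\int\frac{\chi(t)U'(t)}{\lambda-t}\,d\mu_x(t)+E_x(\lambda).
\]
Here $E_x$ is the double integral of the difference quotient of $(1-\chi(t))/(\lambda-t)$. It is analytic in $\lambda$ off $\R\setminus I$. Define
\[
f_x(\lambda)=U'(\lambda)^2+4\int\frac{\chi(t)U'(t)-U'(\lambda)}{\lambda-t}\,d\mu_x(t)+4E_x(\lambda).
\]
This is smooth on $I$. In the analytic case it is analytic in $B$ and equals $y_x^2$. In general, for $\lambda\in I$, the quantity $(U'(\lambda)-2W_x(\lambda+i\eta))^2$ is locally bounded and tends to $f_x(\lambda)$ as $\eta\downarrow0$. This follows from dominated convergence, since $\mu_x$ has no atoms. Stieltjes inversion now gives the density.

Each $\lambda$ derivative of $f_x-U'^2$ is a sum of integrals of jointly continuous kernels against $\mu_x$ and $\mu_x\otimes\mu_x$. By (\ref{BR}), $\mu_x-\mu_s$ has total variation $|x-s|$, and $(\mu_x-\mu_s)/(x-s)\to\omega_x$ weakly as $s\uparrow x$. This gives the stated dependence on $x$.
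\end{proof}

In particular, $S_x\cap I$ is the closure in $I$ of $\{f_x<0\}$. Every compact subset of $\{f_x<0\}$ lies in $S_s$ for $s$ close to $x$.

\subsection{The Green function near an edge}

\begin{lemma}\label{Lg}
Let $B$ be an open disc centered on $\R$, with $\alpha\in B$ and $S_x\cap B=B\cap(-\infty,\alpha]$. Suppose that every compact subset of $B\cap(-\infty,\alpha)$ lies in $S_s$ for some $s<x$. Put $\xi=\sqrt{\lambda-\alpha}$ and $\widetilde B=\{\xi:\alpha+\xi^2\in B\}$. Then
\[
g_x=\re F(\xi)\qquad(\re\xi>0),
\]
where $F$ is analytic in $\widetilde B$, odd, and real on the real axis, with $F'(0)>0$. Extend $\hat g_s$ to $\widetilde B$ by odd reflection in the imaginary axis. Then $\hat g_s\to\re F$ as $s\uparrow x$, with all derivatives, on compact subsets of $\widetilde B\setminus\{0\}$.
\end{lemma}

\begin{proof}
The function $\hat g_s$ tends to zero at interior points of $S_s\subset\R$. By Schwarz reflection, its extension is harmonic near any given compact subset of $\widetilde B\setminus\{0\}$ once $s$ is close to $x$. The extensions are uniformly bounded and converge pointwise, hence with all derivatives. The limit is bounded and harmonic in $\widetilde B\setminus\{0\}$, so it is harmonic in the star-shaped domain $\widetilde B$. It is even under $\xi\mapsto\bar\xi$ and odd under $\xi\mapsto-\bar\xi$, which gives $F$. Finally $g_x\ge\hat g_x>0$ for $\re\xi>0$, so $F'(0)>0$ by Hopf's lemma.
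\end{proof}

It follows that $\Omega_x=G(\lambda)/\sqrt{\lambda-\alpha}$, where $G=F'(\xi)/2$ is analytic in $B$. This gives the second expansion in (\ref{exp}), with $G_0>0$.

\subsection{Proof of formula (\ref{rec}) in case (S)}

The hypothesis says that $f_{x_0}(\alpha_0)=0$ and $f_{x_0}'(\alpha_0)>0$. By Lemma \ref{Lf} we can choose $I$ and $x_1$ so that, for $x_1<x\le x_0$, we have $f_x'>0$ on $I$ and $f_x$ has a zero $\alpha(x)\in I$. Then $S_x\cap I=I\cap(-\infty,\alpha]$, and $f_x=(\lambda-\alpha)H^2$ with $H$ smooth and positive. The first expansion in (\ref{exp}) holds, with $M_k$ the Taylor coefficients of $H$ at $\alpha$. The simple zero $\alpha(x)$ is continuous and left differentiable in $x$. Hence so are the Taylor coefficients of $f_x$ at $\alpha(x)$, and so are the $M_k$. Lemma \ref{Lg} applies.

To the left of $\alpha$, the density $\sqrt{-f_x}/2\pi$ is left differentiable in $x$, locally uniformly in $\lambda$. By (\ref{BR}) its derivative is the density of $\omega_x$. This says that $\partial_xf_x=-4HG$ for $\lambda<\alpha$. Both sides are smooth, so their Taylor series at $\alpha$ agree. Dividing these series by that of $2H$, we obtain
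\begin{equation}\label{ode}
\dot M_{k-1}-\left(k+\tfrac12\right)\dot\alpha M_k=-2G_k,\qquad k\ge0 .
\end{equation}
The case $k=0$ gives $\dot\alpha=4G_0/M_0>0$, so $\alpha$ is strictly increasing. Dividing (\ref{ode}) by $\dot\alpha$ gives (\ref{rec}).

\subsection{Persistence of the edge in case (A)}

Now $f_{x_0}$ may have a multiple zero at $\alpha_0$, and we must rule out its splitting into several edges. We use a device familiar from obstacle problems: we apply the maximum principle to the derivative of the solution under a dilation.

\begin{lemma}\label{Ledge}
In case (A) there are $x_1<x_0$ and a disc $B$ centered at $\alpha_0$ such that $S_x\cap B=B\cap(-\infty,\alpha(x)]$ for $x_1<x\le x_0$, with $\alpha(x)\in B$. The function $\alpha$ is strictly increasing and left continuous.
\end{lemma}

\begin{proof}
Take a disc $B_0$ centered at $\alpha_0$, so small that $U$ is analytic near its closure, $S_{x_0}\cap B_0=B_0\cap(-\infty,\alpha_0]$, and $f_{x_0}$ has no zero in $B_0\setminus\{\alpha_0\}$. Then $f_{x_0}$ is negative to the left of $\alpha_0$ and positive to the right, and Lemma \ref{Lg} applies at $x_0$.

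Extend $w_x$ to $B_0$ by writing $\re U$ for $U$ in (\ref{var}). It is continuous, and harmonic off $S_x$. It is locally Lipschitz, because $2\partial_\lambda w_x=y_x$ is locally bounded. By (\ref{BR}),
\begin{equation}\label{wdiff}
w_{x'}=w_x+2\int_{x'}^x\hat g_s\,ds,\qquad x'<x .
\end{equation}
Indeed the two sides differ by a constant, and both have integral zero against $\mu_{x'}$.

\emph{Step 1.} Suppose that Lemma \ref{Lg} applies at $x$, with edge $\alpha\in B_0$. We claim that $\alpha\notin S_{x'}$ for $x'<x$. For real $\lambda$ slightly greater than $\alpha$, (\ref{wdiff}) gives
\[
w_{x'}(\lambda)\ge2(x-x')g_x(\lambda)\ge c\sqrt{\lambda-\alpha}
\]
with $c>0$. A Lipschitz function with this property cannot vanish at $\alpha$, which proves the claim.

\emph{Step 2.} The zero of $f_{x_0}$ at $\alpha_0$ has odd order $2n+1$. So $y_{x_0}$ is $(\lambda-\alpha_0)^{n+1/2}$ times a nonvanishing analytic function, real on the real axis. Put
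\[
\Phi(\lambda)=\int_{\alpha_0}^\lambda y_{x_0},\qquad v=\frac{\Phi}{y_{x_0}}=\frac{\lambda-\alpha_0}{n+3/2}+O\big((\lambda-\alpha_0)^2\big).
\]
The function $v$ is analytic in $B_0$ and real on the real axis. The operator
\[
L\varphi=\varphi-\re(2v\,\partial_\lambda\varphi)
\]
takes real harmonic functions to harmonic functions. Since $w_{x_0}=\re\Phi$, we have $Lw_{x_0}=0$.

In the notation of Lemma \ref{Lg}, $Lg_{x_0}=\re\widetilde F(\xi)$ with $\widetilde F=F-vF'/(2\xi)$. This function is odd and real on the real axis, and
\[
\widetilde F'(0)=\left(1-\frac1{2n+3}\right)F'(0)>0 .
\]
Hence $Lg_{x_0}/\re\xi\to\widetilde F'(0)$ as $\xi\to0$. Choose a smaller disc $B$ centered at $\alpha_0$, with leftmost point $p$, such that this quotient has a positive lower bound on $\partial B\setminus\{p\}$ and $v<0$ on $[p,\alpha_0)$.

Near the preimage of $\partial B$ in the $\xi$ plane, the functions $L\hat g_s$ vanish on the imaginary axis and converge to $Lg_{x_0}$ in $C^1$. So $L\hat g_s/\re\xi$ converges uniformly on $\partial B\setminus\{p\}$. We may therefore choose $x_1$ such that, for $x_1<s<x_0$, we have $L\hat g_s>0$ on $\partial B\setminus\{p\}$, and $S_s$ contains a real neighborhood of $p$. By (\ref{wdiff}),
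\[
Lw_x>0\quad\text{on }\partial B\setminus\{p\},\qquad x_1<x<x_0 .
\]

\emph{Step 3.} Fix such an $x$. The function $Lw_x=w_x-\re(vy_x)$ is harmonic in the connected open set $B\setminus S_x$. It tends to zero at every $t\in S_x\cap\bar B$, because $w_x(t)=0$ and $(vy_x)^2\to v(t)^2f_x(t)\le0$. By the maximum principle, $Lw_x>0$ in $B\setminus S_x$.

By Step 1, $S_x\cap\bar B$ is a compact subset of $[p,\alpha_0)$, and it contains an interval starting at $p$. Suppose that it has a gap $(b,c)$. On the gap $Lw_x=w_x+|v|w_x'>0$, so
\[
w_x(\lambda)\exp\int_b^\lambda\frac{dt}{|v(t)|}
\]
is strictly increasing on $[b,c]$. This is impossible, since $w_x(b)=w_x(c)=0$. Hence $S_x\cap\bar B=[p,\alpha(x)]$ with $\alpha(x)>p$.

The function $\alpha$ is nondecreasing. It is left continuous because $\mu_s\to\mu_x$ in total variation. So Lemma \ref{Lg} applies at every $x\in(x_1,x_0]$, and Step 1 shows that $\alpha$ is strictly increasing.
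\end{proof}

\subsection{Proof of formula (\ref{rec}) in case (A)}

Let $x_1<s\le x_0$. On $S_s\cap B$ the boundary values of $y_s$ are $\pm i\sqrt{-f_s}$. So $y_s/\sqrt{\lambda-\alpha(s)}$ is continuous across the cut, and its singularity at $\alpha(s)$ is removable. It is therefore analytic in $B$. This gives the first expansion in (\ref{exp}), and
\[
M_{k-1}(s)=\frac1{2\pi i}\oint_Cy_s(\lambda)\,(\lambda-\alpha(s))^{-k-1/2}\,d\lambda,\qquad k\ge0,
\]
for any circle $C\subset B$ around $\alpha(s)$.

Fix $x\in(x_1,x_0]$, and center $C$ at $a=\alpha(x)$. Let $s\uparrow x$ and put $b=\alpha(s)$, so that $b\uparrow a$. By (\ref{BR}) and Lemma \ref{Lg}, $(y_x-y_s)/(x-s)\to-2\Omega_x$ uniformly on $C\setminus S_x$. Hence
\begin{align*}
M_{k-1}(x)-M_{k-1}(s)
&=\frac1{2\pi i}\oint_Cy_s\left[(\lambda-a)^{-k-1/2}-(\lambda-b)^{-k-1/2}\right]d\lambda
+\frac1{2\pi i}\oint_C\frac{y_x-y_s}{(\lambda-a)^{k+1/2}}\,d\lambda\\
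&=(a-b)\left[\left(k+\tfrac12\right)M_k(x)+o(1)\right]-2(x-s)\left[G_k(x)+o(1)\right].
\end{align*}
For $k=0$ the left side is zero. Since $G_0>0$, it follows that $Dx$ exists and equals $M_0/(4G_0)$. For $k\geq1$ we divide by $a-b$, and find that $DM_{k-1}$ exists and equals $(k+\frac12)M_k-2G_kDx$. This completes the proof of Theorem \ref{T1}.

\subsection{Proof of Theorem \ref{T2}}

By Lemma \ref{Lf}, $f_x$ is analytic near the convex hull of $S_x$. Each point of $S_x$, apart from the finitely many zeros of $f_x$, is interior to $S_s$ for $s$ close to $x$. Thus $g_x-\hat g_x$ is bounded and harmonic off $S_x$, including at infinity, and it has boundary value zero outside a finite set. It therefore vanishes, and $\omega_x=\hat\omega_x$. Comparing (\ref{exp}) with the Robin density and with (\ref{hdef}) gives (\ref{global}), since $R_+=i|R|\sgn Q$ on $S_x$. The same applies at every smaller mass, whatever its number of cuts.

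We have $h=y_x/R$. As in section 2.5, this quotient is analytic across $S_x$. So $h$ is entire if $U$ is entire, and it is always analytic near the convex hull of $S_x$. If $a_k$ are its Taylor coefficients at $\alpha_j$, Mittag-Leffler's theorem on summation in the star of analyticity \cite{Hardy} gives
\[
h(\lambda)=\lim_{\delta\downarrow0}\sum_{k\ge0}\frac{a_k(\lambda-\alpha_j)^k}{\Gamma(1+\delta k)},\qquad\lambda\in S_x .
\]

Suppose that $(U,x)$ is noncritical. Then $f_x=h^2\sigma$ is negative inside the cuts and has simple zeros at the endpoints. By Lemma \ref{Lf} and the inclusion $S_s\subset S_x$, the pair $(U,s)$ is noncritical with $q$ cuts for $s$ slightly smaller than $x$. The endpoints and their coefficients $M_k$ are continuous in $s$, and the $G_k$ are analytic functions of the endpoints.

Equations (\ref{ode}) and their reflections express the left derivative of each endpoint, and of each $M_k$, as a smooth function of finitely many of these same quantities. A continuous function with a continuous left derivative is $C^1$, so by induction they are all $C^\infty$. We may now apply $D$ term by term, and iterating (\ref{rec}) gives (\ref{closed}).

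\section{Formula for $h(\lambda)$, polynomial potential}

To prove Theorem \ref{T3} we divide $h$ repeatedly by $\sigma$, choosing the remainders so that the gap integrals stay zero. Section 3.1 shows that this is possible, and section 3.2 identifies the remainders.

\subsection{Balanced polynomials}

\begin{lemma}\label{Lbal}
Let $m\ge0$.
\begin{itemize}
\item[(i)] The gap integrals of $pR^{2m-1}$ define a bijection from real polynomials $p$ of degree at most $q-2$ onto $\R^{q-1}$.
\item[(ii)] There is a unique monic $m$-balanced polynomial $Q_m$ of degree $q-1$. It has one simple zero in each gap.
\item[(iii)] There is a unique $m$-balanced polynomial of degree at most $3q-2$ with prescribed values at the endpoints.
\end{itemize}
\end{lemma}

\begin{proof}
Since $R$ has constant sign on each gap, an $m$-balanced polynomial has a zero in each of the $q-1$ gaps. So the map in (i) is injective, hence bijective, and (ii) follows. For (iii), add $\sigma p$ to the Lagrange interpolant, where $\deg p\le q-2$, and determine $p$ from (i) with $m+1$ in place of $m$.
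\end{proof}

The matrices of these linear systems are analytic in the endpoints, as one sees by rescaling each gap to $[0,1]$. Hence so are $Q_m$ and $\Pi_m$.

\subsection{Proof of formula (\ref{poly})}

Since $hR=U'-2W_x$, the function $h$ is a polynomial of degree $d-q-1$. It is $1$-balanced, because $hR=w_x'$ on each gap and $w_x$ vanishes at both ends. Define
\[
h_1=h,\qquad h_{m+1}=\frac{h_m-\Pi_m[h_m]}{\sigma}.
\]
Each $h_m$ is an $m$-balanced polynomial. Its coefficients are smooth in $x$, because $h$ is the polynomial part of $U'/R$ at infinity. We claim that
\begin{equation}\label{ind}
\sigma\dot h_m+\left(m-\tfrac12\right)\dot\sigma\,h_m=-K_m .
\end{equation}
For $m=1$ this is the identity $\partial_x(hR)=-2Q/R$. Assume it for $m$. At an endpoint $\sigma=0$ and $\dot\sigma=-\dot\alpha_j\sigma'(\alpha_j)\ne0$, so (\ref{ind}) gives $\Pi_m[h_m]=P_m$. Substituting $h_m=P_m+\sigma h_{m+1}$ in (\ref{ind}) and dividing by $\sigma$, we obtain (\ref{ind}) for $m+1$.

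It remains to see when the process stops. By Lemma \ref{Lbal}(i), a nonzero $h_m$ has degree at least $q-1$. So if $h_{m+1}\ne0$, then $\deg(\sigma h_{m+1})\ge3q-1>\deg P_m$, and hence $\deg h_m=\deg h_{m+1}+2q$. Thus $h_m\ne0$ implies
\[
d-q-1=\deg h_m+2q(m-1)\ge q-1+2q(m-1),
\]
that is, $d\ge2qm$. For $m>d/2q$ we therefore have $h_m=P_m=0$, and Theorem \ref{T3} follows.

\section{The number of derivatives needed}

We prove Theorem \ref{T4} by showing that the $r$-jet carries the same information as the endpoints together with $h$ modulo $\sigma^r$. We then construct potentials with prescribed $h$. Fix $\alpha_1<\dots<\alpha_{2q}$, and let $S$ be the union of the corresponding cuts.

\subsection{Jets and residue classes}

\begin{lemma}\label{Ljet}
For $r\ge1$, formulas (\ref{global}) and (\ref{closed}) define a bijection from the arrays $(\partial_x^i\alpha_j)_{1\le i\le r}$ with $(-1)^j\dot\alpha_j>0$ onto the classes of real polynomials $h$ modulo $\sigma^r$ with $h/Q>0$ at the endpoints.
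\end{lemma}

\begin{proof}
At $\alpha_j$ we have $M_0=4G_0/|\dot\alpha_j|$ with $G_0>0$. For $k\ge1$,
\[
M_k=-\frac{2^{k+2}G_0}{(2k+1)!!\,|\dot\alpha_j|\,\dot\alpha_j^{\,k+1}}\ \partial_x^{k+1}\alpha_j+(\text{a function of the $k$-jet}).
\]
This triangular system has a unique solution for any values of $M_0>0,M_1,\dots,M_{r-1}$ at the $2q$ endpoints. By (\ref{global}), prescribing these values amounts to prescribing such a class.
\end{proof}

Consequently two regular polynomial pairs with support $S$ have the same $r$-jet exactly when their polynomials $h$ are congruent modulo $\sigma^r$. This is trivially true for $r=0$ as well.

\subsection{Construction of potentials}

For a $1$-balanced polynomial $h$, define a polynomial $U'$, a number $x[h]$ and a function $w[h]$ on $\R$ by
\[
hR=U'-\frac{2x[h]}{\lambda}+O(\lambda^{-2})\quad(\lambda\to\infty),\qquad w[h](\lambda)=\re\int_{\alpha_1}^\lambda hR_+ .
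\]
All three are linear in $h$, and $w[h]=0$ on $S$. The function $(U'-hR)/2$ is the Cauchy transform of the signed density $\rho=h|R|\sgn Q/(2\pi)$ on $S$, whose mass is $x[h]$. Comparing derivatives shows that $w[h]$ differs from $U-2\int\log|\lambda-t|\rho(t)\,dt$ by a constant.

Call $h$ \emph{positive} if $h/Q>0$ on $S$ and $w[h]>0$ off $S$. In that case $x[h]>0$, and $U\to+\infty$ at both ends of $\R$. By (\ref{var}), $(U,x[h])$ is then a regular pair with support $S$ and with the given $h$. The degree of $U$ is $\deg h+q+1$.

We will use the $1$-balanced polynomials $\beta_n=\sigma^nQ_{n+1}$, of degree $2q(n+1)-q-1$. Inside the cuts $(-1)^n\beta_n/Q>0$. The function $\beta_nR$ is negative to the left of $S$ and positive to the right of $S$. In each gap it is first positive and then negative. Therefore
\begin{equation}\label{beta}
x[\beta_n]\ne0,\qquad w[\beta_n]>0\quad\text{off }S .
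\end{equation}

\subsection{Proof of Theorem \ref{T4}}

(a) Choose a polynomial $h_0$ in the class given by Lemma \ref{Ljet}. By Lemma \ref{Lbal}(i) we can make it $1$-balanced by adding a multiple of $\sigma^r$. Take $n\ge r$ even with $\deg\beta_n>\deg h_0$, and put $h=h_0+C\beta_n$ with $C>0$.

In a fixed neighborhood of the endpoints, $h_0$ satisfies both inequalities in the definition of positivity, and adding $C\beta_n$ preserves them. Outside that neighborhood, $h_0/\beta_n$ is bounded on $S$, and $w[h_0]/w[\beta_n]$ is bounded off $S$. So $h$ is positive for large $C$. It lies in the required class, and so the corresponding pair has the prescribed jet.

(b) Put $h_*=(1+\lambda^2)^{d/2-q}Q_*$, where $Q_*$ is monic of degree $q-1$ and is chosen to make $h_*$ $1$-balanced. The proof of Lemma \ref{Lbal} shows that $Q_*$ exists and has one zero in each gap. The argument for (\ref{beta}) then shows that $h_*$ is positive. Its degree is $d-q-1$.

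Let $p$ be $1$-balanced of degree at most $d-q-1$. Then $w[p]/w[h_*]$ is bounded off $S$, since $w[h_*]$ vanishes to order exactly $3/2$ at the endpoints and grows like $|\lambda|^d$. Hence for small $\epsilon$ the polynomial $h_*+\epsilon p$ is positive and has degree $d-q-1$.

If $r<\lfloor d/2q\rfloor$, we may take $p=\beta_r$. This gives pairs with the same $r$-jet and different $h$. If $r\ge\lfloor d/2q\rfloor$, the jet determines $h$ by Theorem \ref{T3}.

Now let $x$ be given as well. The condition $r\ge\lceil d/2q\rceil-1$ means $2q(r+1)\ge d$. If it fails, consider $p=\sigma^rp_0$ with $\deg p_0\le q$, so that $\deg p\le d-q-1$. Balance and the equation $x[p]=0$ are $q$ linear conditions on $q+1$ coefficients. A nonzero solution gives pairs with the same $x$, the same $r$-jet, and different $h$.

If the condition holds, take two pairs with the same $r$-jet and the same $x$. Their polynomials differ by $\sigma^rp_0$, where $p_0$ is $(r+1)$-balanced of degree at most $q-1$. The difference is thus a multiple of $\beta_r$. It has mass zero, so it vanishes by (\ref{beta}).

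\section{Calculation of $e_1$ for several cuts}

Let $U$ be real analytic on $\R$, let $(U,x)$ be regular with $q$ cuts, and put
\[
Z_N=\frac1{N!}\int_{\R^N}\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_ie^{-NV(\lambda_i)}\,d\lambda_i .
\]
We use the following expansion, due for general $q$ to Charlier, Fahs, Webb and Wong \cite[Theorem 1.1; for $q=1$ see (1.35) there]{CFWW}:
\[
\log Z_N=-N^2I_V+N\log2\pi-\frac q{12}\log N+q\,\zeta'(-1)+\log\frac{\theta(N\nu)}{\theta(0)}+e_1+o(1).
\]
Here $I_V$ is the minimal energy for $V$ among probability measures, and $\nu$ lists the equilibrium masses to the right of the gaps. The function $\theta$ is the Riemann theta function of the curve $R^2=\sigma$, and is absent when $q=1$. The constant that we call $e_1$ is
\[
e_1=\frac q4\log2-\frac1{24}\sum_j\log\widetilde\psi_j+\frac18\sum_{i<j}(-1)^{i+j}\log(\alpha_j-\alpha_i),\qquad
\widetilde\psi_j=\lim_{S_x\ni\lambda\to\alpha_j}\frac{\pi\psi(\lambda)}{|\lambda-\alpha_j|^{1/2}} .
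\]
Only the case $k=0$ of (\ref{closed}) is needed. It gives
\[
\widetilde\psi_j=\frac{M_0}{2x}=\frac{2|Q(\alpha_j)|}{x\,|\dot\alpha_j|\,|\sigma'(\alpha_j)|^{1/2}} .
\]
Since $\prod_j|\sigma'(\alpha_j)|^{1/2}=\prod_{i<j}(\alpha_j-\alpha_i)$, substitution yields (\ref{e1}).

The result is $\frac1{24}\sum_j\log|x\dot\alpha_j|$ plus a function of the endpoints, a shape familiar from the genus one free energy of a Frobenius manifold \cite{DZ}. For $q=1$ it becomes
\[
e_1=\frac1{24}\log\frac{x^2(z_x^2-zu_x^2)}{z^2},
\]
which is the formula of \cite{W14} for maps on the torus, in the form given in \cite[(1.9)]{EW}.

\section{Special case of one cut: the coefficients $c^{(\phi)}_{k,m}$ and $c^{(\psi)}_{k,m}$}

Let $q=1$ and let $U$ be a polynomial. By \cite[Lemma 1]{W14}, the functions in (\ref{Waters}) are the Laurent coefficients
\[
\phi_m=[T^0]\,U^{(m+1)}(T+u+z/T),\qquad\psi_m=[T^0]\,T\,U^{(m+1)}(T+u+z/T).
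\]
Put $t=\lambda-u$. The substitution $t=T+z/T$ shows that the negative powers in the expansion of $U^{(m+1)}/R$ at infinity begin with $\phi_m/t+2\psi_m/t^2$. Let $Y_m$ be $R$ times the polynomial part of $U^{(m+1)}/R$. Then $Y_0=hR$, and
\[
Y_m=U^{(m+1)}-\phi_m-2\psi_m/t+O(t^{-2}).
\]
The function $R\,(Y_{m-1}'-Y_m)$ is a polynomial, and by this expansion it equals $\phi_mt+2\psi_m$. Every $Y_m$ vanishes at $\alpha_+$, and $Y_m=0$ for large $m$. Repeated integration therefore gives
\[
h(\lambda)R(\lambda)=\sum_{m\ge1}\int_{\alpha_+}^\lambda\frac{(\lambda-\eta)^{m-1}}{(m-1)!}\ \frac{\phi_m\,(\eta-u)+2\psi_m}{R(\eta)}\,d\eta .
\]
With $\lambda=\alpha_++\sqrt z\,\epsilon$ this becomes
\begin{equation}\label{AB}
h=\sum_{m\ge1}\sqrt z^{\,m-2}\left(\sqrt z\,\phi_m\left[\left(1+\frac\epsilon2\right)A_m-\frac m2A_{m+1}\right]+\psi_mA_m\right),
\end{equation}
where, by the binomial series and the beta integral,
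\begin{align*}
A_m(\epsilon)&=\frac2{\sqrt{\epsilon(4+\epsilon)}}\int_0^\epsilon\frac{(\epsilon-\tau)^{m-1}}{(m-1)!}\frac{d\tau}{\sqrt{\tau(4+\tau)}}\\
&=\frac{\epsilon^{m-1}}2\left(1+\frac\epsilon4\right)^{-1/2}\sum_{i\ge0}\frac{(\frac12)_i^2}{i!\,(\frac12)_{m+i}}\left(-\frac\epsilon4\right)^i .
\end{align*}
Extracting the coefficient of $\epsilon^k$ shows that (\ref{Waters}) holds with the constants (\ref{cs}).

No other constants can make (\ref{Waters}) hold for all potentials. To see this, fix $u$ and $z$. Formula (\ref{AB}) and its reflection express the $2k+2$ Taylor coefficients of $h$ of order at most $k$ at $\alpha_\pm$ linearly in terms of $(\phi_m,\psi_m)_{1\le m\le k+1}$. By Theorem \ref{T4}(a) and Lemma \ref{Ljet}, these Taylor coefficients fill an open set as the potential varies. So the vectors $(\phi_m,\psi_m)_{1\le m\le k+1}$ span $\R^{2k+2}$, and the constants are unique. This proves (\ref{cs}). For example $c^{(\psi)}_{4,3}=\frac1{140}$, which corrects the sign of that entry in the table of \cite{W14}.

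\begin{thebibliography}{99}

\bibitem{AMM} G. \'Alvarez, L. Mart\'inez Alonso and E. Medina, Phase transitions in multi-cut matrix models and matched solutions of Whitham hierarchies, arXiv:1001.4355.

\bibitem{ACKM} J. Ambj\o rn, L. Chekhov, C. F. Kristjansen and Yu. Makeenko, Matrix model calculations beyond the spherical limit, \emph{Nuclear Phys. B} 404 (1993), 127--172.

\bibitem{BIZ} D. Bessis, C. Itzykson and J.-B. Zuber, Quantum field theory techniques in graphical enumeration, \emph{Adv. in Appl. Math.} 1 (1980), 109--157.

\bibitem{BE} P. Bleher and B. Eynard, Double scaling limit in random matrix models and a nonlinear hierarchy of differential equations, \emph{J. Phys. A} 36 (2003), 3085--3105.

\bibitem{BGM} J. Bouttier, E. Guitter and G. Miermont, Enumeration of maps with tight boundaries and the Zhukovsky transformation, arXiv:2406.13528.

\bibitem{BR} V. S. Buyarov and E. A. Rakhmanov, Families of equilibrium measures in an external field on the real axis, \emph{Sb. Math.} 190 (1999), 791--802.

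\bibitem{CFWW} C. Charlier, B. Fahs, C. Webb and M. D. Wong, Asymptotics of Hankel determinants with a multi-cut regular potential and Fisher--Hartwig singularities, arXiv:2111.08395.

\bibitem{DKM} P. Deift, T. Kriecherbauer and K. T.-R. McLaughlin, New results on the equilibrium measure for logarithmic potentials in the presence of an external field, \emph{J. Approx. Theory} 95 (1998), 388--475.

\bibitem{DZ} B. Dubrovin and Y. Zhang, Bihamiltonian hierarchies in 2D topological field theory at one-loop approximation, \emph{Comm. Math. Phys.} 198 (1998), 311--361.

\bibitem{EM} N. M. Ercolani and K. T.-R. McLaughlin, Asymptotics of the partition function for random matrices via Riemann--Hilbert techniques and applications to graphical enumeration, \emph{Int. Math. Res. Not.} (2003), 755--820.

\bibitem{EW} N. M. Ercolani and P. Waters, Relating random matrix map enumeration to a universal symbol calculus for recurrence operators in terms of Bessel--Appell polynomials, arXiv:1907.08026.

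\bibitem{Hardy} G. H. Hardy, \emph{Divergent Series}, Oxford University Press, 1949.

\bibitem{KM} A. B. J. Kuijlaars and K. T.-R. McLaughlin, Generic behavior of the density of states in random matrix theory and equilibrium problems in the presence of real analytic external fields, \emph{Comm. Pure Appl. Math.} 53 (2000), 736--785.

\bibitem{MOR} A. Mart\'inez-Finkelshtein, R. Orive and E. A. Rakhmanov, Phase transitions and equilibrium measures in random matrix models, arXiv:1302.3647.

\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{W14} P. Waters, Valence independent formula for the equilibrium measure, arXiv:1410.8150.

\bibitem{W15} P. Waters, Solution of the string equations for asymmetric potentials, arXiv:1506.06824.

\end{thebibliography}

\end{document}
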